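# Shortest-Distance Problems over Non-Commutative $k$-Closed Semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohri proved that his generic single-source shortest-distance algorithm terminates and is correct over commutative $k$-closed semirings. The polynomial bounds known for such iterations also assume commutativity when $k\ge1$. We prove a bound that is polynomial, for each fixed $k$, over every $k$-closed semiring. On a graph with $N$ vertices, the algorithm with a first-in first-out queue makes at most $2N$ passes if $k=1$, which is optimal, and at most $k(2N)^k$ passes if $k\ge2$. No bound polynomial in both $k$ and $N$ exists: for fixed $N$ and $k\to\infty$, the worst case is $k^{N-o(1)}$, and no queue discipline avoids it. For $k$-closed semirings that are commutative and idempotent, we show that the worst case is exactly $(k+1)N$ passes.

*Keywords:* semirings, shortest-distance algorithms, algebraic path problem, stability index

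## Introduction

In a directed graph weighted over a semiring, the shortest distance from one vertex to another is the $\oplus$-sum of the weights of the paths joining them. Mohri [7] gave a relaxation algorithm that computes these sums from a fixed source. His main theorem assumes that the semiring is commutative and that the weight $a$ of each cycle satisfies
$$\overline1\oplus a\oplus\cdots\oplus a^{k+1}=\overline1\oplus a\oplus\cdots\oplus a^k .$$
It concludes that the algorithm terminates with the right answer under every queue discipline. The general bound on the running time is exponential.

A semiring in which every element satisfies this identity is called $k$-closed, or $k$-stable in database theory. Let $N$ be the number of vertices. For $k=0$, it is classical that paths with fewer than $N$ edges determine the distances [2, 5]. For commutative $k$-closed semirings, Abo Khamis et al. [1] bounded the number of iterations of a linear system by $\sum_{i=1}^N(k+1)^i$, and showed that paths with $(k+1)N-1$ edges can be needed. Im et al. [6] lowered the upper bound to $O((k+1)N^3)$, and Frisk et al. [4] recently lowered it to $(2k+1)N$. Both polynomial bounds are obtained by rearranging the edges of a path, which requires commutativity.

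Less is known without commutativity. Mohri remarks that his results extend to this case, referring to a technical memorandum that we have not seen. Zhao [11] proved that the power sums of a matrix eventually stabilize if those of every scalar do. To our knowledge, no subexponential bound valid for all $k$-closed semirings was known for any $k\ge1$.

We prove that, over every $k$-closed semiring, the first-in first-out (FIFO) version of the algorithm makes at most $2N$ passes if $k=1$, and at most
$$k(2N)^{\gamma_k},\qquad \gamma_k=1+\frac1{\log_2\frac k{k-1}}\le\min\{k,\ 1+k\ln2\},$$
passes if $k\ge2$. We then show that the linear bound of [4] is false without commutativity, already for $N=2$. For fixed $N$ and large $k$, there are idempotent $k$-closed semirings over which every queue discipline needs $k^{N-o(1)}$ extractions, and the exponent $N$ is optimal. Finally, for commutative idempotent $k$-closed semirings, we close the gap between the bounds of [1] and [4]: paths with $(k+1)N-1$ edges suffice. An example shows that this exact bound fails without idempotence for every $k\ge8$.

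Section 1 gives the algebraic facts we use. Section 2 defines the depth of a weighted graph, which measures how long the relevant paths can be. Section 3 proves that the algorithm is correct whenever the depth is finite, a statement that contains Mohri's theorem, and then bounds the depth. Section 4 proves the lower bound, and Section 5 treats commutative semirings.

## 1. Algebraic Foundations

Let $(\mathbb K,\oplus,\otimes,\overline0,\overline1)$ be a semiring. It is *commutative* if $\otimes$ is commutative, and *idempotent* if $a\oplus a=a$ for all $a$. We write $a^{(k)}=\bigoplus_{i=0}^ka^i$, and say that $x$ *absorbs* $y$ if $x\oplus y=x$.

**Definition 1.** An element $a$ is *$k$-closed* if $a^{(k+1)}=a^{(k)}$. The semiring is *$k$-closed* if all its elements are. It is *naturally ordered* if $x\oplus y\oplus z=x$ implies $x\oplus y=x$.

Since $a^{(m+1)}=\overline1\oplus a\otimes a^{(m)}$, a $k$-closed element satisfies $a^{(m)}=a^{(k)}$ for all $m\ge k$. The next lemma appears in [1, 4] for commutative semirings.

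**Lemma 1.** *Every $k$-closed semiring is naturally ordered.*

*Proof.* Since $\overline1$ is $k$-closed, the multiples $(k+1)y$ and $(k+2)y$ are equal. If $x=x\oplus y\oplus z$, then $x=x\oplus(k+1)y\oplus(k+1)z$, and the right-hand side absorbs $y$. □

## 2. Single-Source Shortest-Distance Problems

Let $G=(Q,E,w)$ be a finite directed graph weighted over $\mathbb K$, with $N=|Q|$ and source $s$. Loops and parallel edges are allowed. An edge $e$ goes from $p[e]$ to $n[e]$. Paths may repeat vertices and edges. A path $\pi$ has $|\pi|$ edges and makes $|\pi|+1$ *visits* to vertices. Its weight $w[\pi]$ is the ordered product of its edge weights, and an empty path has weight $\overline1$. For a finite set $X$ of paths, $w[X]=\bigoplus_{\pi\in X}w[\pi]$.

A *cycle at $q$* is a nonempty path from $q$ to $q$. It is a *first-return* cycle if it visits $q$ only at its ends, and *simple* if it has no repeated vertex apart from its ends. A *factor* of a path or word is a contiguous part of it.

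**Definition 2.** A path $\pi$ is *redundant* if $w[\pi]$ is absorbed by $w[X]$ for some set $X$ of shorter paths that have the same endpoints as $\pi$ and use only edges of $\pi$. The *depth* $\lambda(G)$ is the least $L\ge0$ such that every path with more than $L$ edges is redundant, or $\infty$ if there is no such $L$.

**Lemma 2.** *Let $\lambda=\lambda(G)$ be finite, let $H$ be a subgraph of $G$, and let $p,q$ be vertices of $H$. All finite sets of paths from $p$ to $q$ in $H$ that contain those of length at most $\lambda$ have the same weight.*

*Proof.* Consider only paths from $p$ to $q$ in $H$, and let $\sigma$ be the total weight of those of length at most $\lambda$. We show by induction on $|\pi|$ that $\sigma$ absorbs the weight of every longer path $\pi$. By the induction hypothesis, the paths shorter than $\pi$ have total weight $\sigma$. They include a set whose weight absorbs $w[\pi]$, so $\sigma$ absorbs $w[\pi]$. □

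When the depth is finite, the *shortest distance* $\delta(s,q)$ is this common weight for $H=G$ and $p=s$. It is the eventual value of the sum along any increasing sequence of finite sets exhausting the paths from $s$ to $q$. It therefore agrees with the definition in [7], except that we omit the optional convention $\delta(s,s)=\overline1$.

**Proposition 1.** *If $\mathbb K$ is commutative and every cycle of $G$ has $k$-closed weight, then $\lambda(G)$ is finite.*

*Proof.* The argument is that of [7, Lemma 9]. Any $N$ consecutive edges of a path contain a simple cycle as a factor. Hence every sufficiently long path has $k+1$ non-overlapping occurrences of one simple cycle $c$, and its weight has the form $a\otimes w[c]^{k+1}$. Deleting these occurrences one at a time gives $k+1$ shorter paths of total weight $a\otimes w[c]^{(k)}$, which absorbs it. □

Without commutativity, a condition on individual cycles does not suffice. Take the semiring of finite sets of square-free words over three letters, with union, and with concatenation followed by the removal of words containing a square. Let $G$ have one vertex and one loop for each letter. Every cycle weight has square $\overline0$, so it is $1$-closed. But square-free words can be arbitrarily long [10], so the path sums never stabilize. We therefore impose the condition on sums of cycles.

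**Definition 3.** The semiring $\mathbb K$ is *sum-$k$-closed for $G$* if it is naturally ordered and $w[C]$ is $k$-closed for every finite set $C$ of cycles at a common vertex.

By Lemma 1, a $k$-closed semiring is sum-$k$-closed for every graph. The real tropical semiring is sum-$0$-closed for every graph without negative cycles.

## 3. The Generic Shortest-Distance Algorithm

### 3.1. Algorithm and Proofs

The algorithm of [7] keeps an estimate $d[q]$ and a residual $r[q]$ for each vertex. Initially $d[s]=r[s]=\overline1$, all other entries are $\overline0$, and the queue contains only $s$. While the queue is nonempty, a vertex $q$ is extracted and *scanned*:

1. Set $r'\leftarrow r[q]$ and $r[q]\leftarrow\overline0$.
2. For each edge $e$ leaving $q$, *relax* $e$: if $d[n[e]]$ does not absorb $r'\otimes w[e]$, add this element to both $d[n[e]]$ and $r[n[e]]$, and insert $n[e]$ in the queue unless it is already there.

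With a FIFO queue, the first *pass* is the initial scan of $s$. Each later pass scans the vertices that were in the queue when the preceding pass ended.

As in [7], we follow the run with sets of paths $D(q)$ and $R(q)$, but we update both sets whatever the outcome of the test. Initially $D(s)$ and $R(s)$ consist of the empty path, and the other sets are empty. Step 1 sets $R'\leftarrow R(q)$ and $R(q)\leftarrow\emptyset$. Relaxing $e$ *generates* the paths of $R'e$, which are added to $D(n[e])$ and $R(n[e])$. By induction on length, no path is generated twice, and every prefix of a generated path is already in one of the sets $D(q)$.

**Lemma 3.** *Over any semiring and for any sequence of scans, the following hold for all $q$, initially and after each step 1 and each relaxation:*
$$d[q]=w[D(q)],\qquad d[q]=w[D(q)\setminus R(q)]\oplus r[q].$$

*Proof.* Both hold initially. Step 1 makes the second equality for the scanned vertex coincide with the first. A relaxation leaves the sets $D\setminus R$ unchanged and adds the same element to $d$ and $r$, or changes neither. So it preserves the second equality.

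For the first, let $O=D(q)\setminus R(q)$ just before a scan of $q$. The two equalities give $w[O]\oplus r'=w[O]\oplus w[R']$. For each edge $e$ leaving $q$ we have $Oe\subseteq D(n[e])$. Thus, when $e$ is relaxed, $d[n[e]]=y\oplus w[O]\otimes w[e]$ for some $y$, and
$$d[n[e]]\oplus r'\otimes w[e]=d[n[e]]\oplus w[R'e].$$
The left side is the new value of $d[n[e]]$ in either outcome of the test. The right side is the weight of the new set $D(n[e])$. □

**Theorem 1.** *Let $G$ be weighted over any semiring, with $\lambda=\lambda(G)$ finite. Under every queue discipline, the algorithm terminates with $d[q]=\delta(s,q)$ for all $q$. With a FIFO queue it makes at most $\lambda+1$ passes.*

*Proof.* Suppose that a run is infinite. Let $U$ be the set of vertices scanned infinitely often, and let $H$ be the subgraph on $Q$ formed by the edges with origin in $U$. Fix a time $t_0$, between two scans, after which only vertices of $U$ are scanned. Let $P=\bigcup_{u\in U}R(u)$ at time $t_0$.

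The paths generated after $t_0$ are exactly the paths $\alpha\beta$ with $\alpha\in P$ and $\beta$ a nonempty path of $H$. This factorization is unique, since $\alpha$ is the longest prefix present at time $t_0$. At a later time $t$, the set $D(q)$ is therefore the disjoint union of a fixed set and of sets $\alpha B_t(\alpha,q)$, $\alpha\in P$. The finite set $B_t(\alpha,q)$ increases to the set of all paths of $H$, possibly empty, from the end of $\alpha$ to $q$. By Lemmas 2 and 3, the array $d$ is eventually constant. From then on nothing is inserted in the queue, a contradiction.

Between scans, a vertex outside the queue has residual $\overline0$. An extra scan of it changes neither $d$, nor $r$, nor the queue, and Lemma 3 still applies. After termination, perform $\lambda$ rounds of extra scans of all vertices. Then $D(q)$ contains every path from $s$ to $q$ of length at most $\lambda$, so $d[q]=\delta(s,q)$.

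With a FIFO queue, begin each pass with extra scans of the vertices outside the queue. Every vertex is now scanned in every pass, so after $i$ passes $D(q)$ contains all paths from $s$ to $q$ of length at most $i$. After $\lambda$ passes, $d$ can no longer change. Hence pass $\lambda+1$, if it takes place, inserts nothing. □

Theorem 1 and Proposition 1 together give Theorem 1 of [7].

### 3.2. Complexity

Closedness lets us replace many consecutive cycles at a vertex by products of at most $k$ of them. Frisk et al. [4, Section 4] point out that this can lengthen the path, since a long cycle may be repeated. They overcome the difficulty using commutativity. We instead bound the length of the paths on which every replacement runs into this difficulty.

**Definition 4.** A path is *lacunary* if each of its factors $c_1\cdots c_m$, where $m\ge1$ and the $c_i$ are first-return cycles at one vertex, satisfies
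$$|c_1|+\cdots+|c_m|\le k\max_i|c_i|.$$

**Lemma 4.** *If $\mathbb K$ is sum-$k$-closed for $G$, every path that is not lacunary is redundant.*

*Proof.* Write $\pi=\alpha c_1\cdots c_m\beta$, where the cycles violate the inequality. Then $m>k$. Let $C=\{c_1,\dots,c_m\}$, and let $C^{\le i}$ be the set of products of at most $i$ elements of $C$. Every path of $X=\alpha C^{\le k}\beta$ is shorter than $\pi$.

Distinct sequences of first-return cycles give distinct paths, so $w[C^{\le i}]=w[C]^{(i)}$. Consequently
$$w[X]=w[\alpha]\otimes w[C]^{(k)}\otimes w[\beta]=w[\alpha]\otimes w[C]^{(m)}\otimes w[\beta]=w[X]\oplus w[\pi]\oplus z$$
for some $z$. Since $\mathbb K$ is naturally ordered, $w[X]$ absorbs $w[\pi]$. □

In a lacunary path, the visits to a vertex have a large gap at every scale, and so they are sparse. The same principle underlies the bounds for sets avoiding approximate arithmetic progressions [3, 9]. For $k\ge2$, put $\theta=k/(k-1)$ and $\eta=1+\log_2\theta$. Then $1<\eta\le2$ and $\gamma_k=\eta/(\eta-1)$.

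**Lemma 5.** *Let $k\ge2$, and consider $M\ge2$ successive visits of a lacunary path to one vertex. The number $S$ of edges between the first and the last satisfies $S\ge k(M/2k)^\eta$.*

*Proof.* We use induction on $M$. If $M\le2k$, then $S\ge M-1\ge M/2\ge k(M/2k)^\eta$.

Let $M>2k$. Split the visits at their largest gap into groups of $M_1$ and $M_2$ visits, spanning $S_1$ and $S_2$ edges. That gap has length at least $S/k$, so $S\ge\theta(S_1+S_2)$. If $M_1,M_2\ge2$, the claim follows from the induction hypothesis and convexity:
$$\theta(M_1^\eta+M_2^\eta)\ge\theta\,2^{1-\eta}M^\eta=M^\eta.$$
Otherwise one group has $M-1$ visits, and the claim follows from
$$\theta(M-1)^\eta\ge\theta\Big(1-\frac1{2k}\Big)^2M^\eta\ge M^\eta.\qquad\square$$

Define $B(0,N)=N$, $B(1,N)=2N$, and
$$B(k,N)=\min\Big\{k(2N)^{\gamma_k},\ \sum_{i=1}^N(k+1)^i\Big\}\qquad(k\ge2).$$

**Lemma 6.** *A lacunary path makes at most $B(k,N)$ visits.*

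*Proof.* Let $T$ be the number of visits. If $k\le1$, Definition 4 forbids $k+2$ visits to one vertex, so $T\le(k+1)N$.

Let $k\ge2$. We may assume $T>N$. The most visited vertex then has at least $\max\{2,T/N\}$ visits, and Lemma 5 gives $T>k\,(T/(2kN))^\eta$. This rearranges to $T<k(2N)^{\gamma_k}$.

For the second bound, let $T_j$ be the largest number of visits of a lacunary path with at most $j$ distinct vertices, and put $T_0=0$. Write such a path as $c_1\cdots c_m\beta$, where the $c_i$ are first-return cycles at its origin and $\beta$ does not return to the origin. Factors of lacunary paths are lacunary. Hence $|c_i|\le T_{j-1}+1$, and $\beta$ makes at most $T_{j-1}+1$ visits. Definition 4 gives $T_j\le(k+1)(T_{j-1}+1)$, and the bound follows. □

**Theorem 2.** *Let $\mathbb K$ be a $k$-closed semiring, not necessarily commutative or idempotent, or more generally a semiring that is sum-$k$-closed for $G$. Then $\lambda(G)+1\le B(k,N)$. The algorithm terminates with the shortest distances under every queue discipline. With a FIFO queue it makes at most $B(k,N)$ passes and runs in time*
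$$O\big(N+(T_\oplus+T_\otimes)\,B(k,N)\,|E|\big),$$
*where $T_\oplus$ bounds the cost of an addition or equality test and $T_\otimes$ that of a multiplication.*

*Proof.* Lemmas 4 and 6 bound the depth, and Theorem 1 applies. A pass relaxes each edge at most once, and every extraction except the first is caused by a relaxation. □

The entries of a matrix power are sums of path weights, so we also obtain the following.

**Corollary 1.** *The semiring of $N\times N$ matrices over a $k$-closed semiring is $(\lfloor B(k,N)\rfloor-1)$-closed.*

## 4. A Lower Bound for Non-Commutative Semirings

We construct a set of long words with the following property: whenever a word of the set is cut into cycles, some product of at most $k$ of these cycles can replace them without leaving the set. The words have long stretches avoiding each letter at many scales, in the spirit of colorings without approximate progressions [9]. The additional difficulty is that this structure must be rebuilt after each replacement.

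### 4.1. Ranked Words

Fix an alphabet $Q$ of $N$ letters and an integer $h\ge1$.

**Definition 5.** Put $W_r=Q^*$ for $r<0$ and $W_0=Q^+$. For $r\ge1$, a word belongs to $W_r$ if it contains, in any order, $N+3$ non-overlapping and possibly empty factors, called its *parts*:

- three *main parts*, which belong to $W_{r-1}$;
- for each $u\in Q$, a *$u$-part*, which belongs to $W_{r-h}$ and does not contain $u$.

A word with a factor in $W_r$ is itself in $W_r$. Hence $W_r\subseteq W_{r-1}$. For $r\ge0$, every word of $W_r$ has length at least $3^r$.

**Lemma 7.** *The set $W_{Nh-1}$ is nonempty.*

*Proof.* We show by induction on $r$ that $W_r$ contains a word over $S\subseteq Q$ whenever $r<|S|h$. This is clear for $r\le0$. For $r\ge1$, concatenate three words over $S$ from $W_{r-1}$ and, for each $u\in Q$, a word from $W_{r-h}$ over a subset of $S\setminus\{u\}$ of size $|S|-1$. □

**Lemma 8.** *Put $A=18N^3h^2$. Let $x=a\,c_1\cdots c_m\,b$ have at most $j$ distinct letters, where the words $c_1,\dots,c_m$, called blocks, all begin with the same letter $v$. Suppose that $x\in W_r$ with $r<Nh$. Then for each $d\in\{0,\dots,h\}$ there is a product $z$ of at most $A^j3^{h-d}$ blocks, in any order and with repetitions allowed, such that $azb\in W_{r-d}$.*

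*Proof.* We use induction on $j$. The empty product works if $r<d$ or $m=0$, which covers $j=0$. Assume $m\ge1$, and put $c=c_1\cdots c_m$, $c_0=a$, $c_{m+1}=b$ and $A'=A^{j-1}$. Call a factor of $x$ *narrow* if it omits a letter of $x$, and *wide* otherwise.

Let $y\in W_\rho$ be a narrow factor, with $\rho<Nh$. For $0\le d\le h$ we define its *$d$-carrier*. If $y$ lies within one $c_i$, the carrier is $c_i$. Otherwise $y=a'c_{i+1}\cdots c_{l-1}b'$, where $i<l$, $a'$ is a nonempty suffix of $c_i$, and $b'$ is a nonempty prefix of $c_l$. The induction hypothesis gives a product $z'$ of at most $A'3^{h-d}$ of the blocks $c_{i+1},\dots,c_{l-1}$ with $a'z'b'\in W_{\rho-d}$. The carrier is then $c_iz'c_l$.

In both cases, the carrier has at most $A'3^{h-d}+2$ terms and has a factor in $W_{\rho-d}$ that uses only letters of $y$. If $y$ lies within $c$, all its terms can be taken to be blocks.

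*Step 1. If $c\in W_\rho$ with $0\le\rho<Nh$, then for each $0\le d\le h$ some product of at most $3NhA'3^{h-d}$ blocks belongs to $W_{\rho-d}$.*

If $\rho=0$, one block suffices. Let $\rho\ge1$. We construct such a product, with $t_d$ blocks, by downward induction on $d$. Every block begins with $v$, so the $v$-part of $c$ lies within a single block $c_*$. Thus $c_*\in W_{\rho-h}$, and $t_h=1$.

Let $d<h$. If $\rho-d\le0$, one block suffices. Otherwise concatenate:

- three copies of the product constructed for $d+1$;
- for each letter $u$ of $x$, the $d$-carrier of the $u$-part of $c$, which is a narrow factor;
- for each letter $u$ absent from $x$, one copy of $c_*$.

These supply all the parts required for $W_{\rho-d}$. The count satisfies
$$t_d\le3t_{d+1}+N(A'3^{h-d}+2)\le3t_{d+1}+2NA'3^{h-d}.$$
Hence $t_d\le(1+2NhA')3^{h-d}\le3NhA'3^{h-d}$.

*Step 2. The lemma holds for $d\ge1$.*

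We may assume $r\ge d$. Of the three main parts of $x$, at most two cross the boundaries between $a$, $c$ and $b$. So one of $a,b,c$ belongs to $W_{r-1}$. If it is $a$ or $b$, take $z$ empty. If it is $c$, apply Step 1 with $\rho=r-1$ and with $d-1$ in place of $d$. This uses at most $9NhA'3^{h-d}\le A^j3^{h-d}$ blocks.

*Step 3. The lemma holds for $d=0$.*

We may assume $r\ge0$. We maintain a left-to-right list of non-overlapping factors of $x$. Each member has an assigned rank $\rho$ and belongs to $W_\rho$. The list has the following property.

> $(*)$ Suppose that a word over the letters of $x$ contains, in order and without overlap, one factor for each member of the list. Suppose that the factor for a member of rank $\rho$ is in $W_\rho$ and uses only letters of that member. Then the word belongs to $W_r$.

Start with the single member $x$, of rank $r$. Throughout, discard members of negative rank and shrink members of rank $0$ to one letter. While some wide member crosses one of the two boundaries, replace it by its parts, with the ranks given by Definition 5. These operations preserve $(*)$. For the last one, the factor spanning the substitutes for the parts has the required rank, and the restriction on its letters is vacuous because the replaced member is wide.

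The replaced members that cross a given boundary are nested and have distinct ranks in $\{1,\dots,r\}$. So there are at most $2r$ replacements, and the final list has at most $1+2r(N+2)\le6N^2h$ members. Assign a sequence of terms to each:

- to a narrow member, its $0$-carrier;
- to a wide member within $a$ or $b$, the term $a$ or $b$;
- to a wide member of rank $\rho$ within $c$, the product in $W_\rho$ given by Step 1.

Each sequence contains at most $3NhA'3^h$ blocks. Concatenate the sequences in order. The members that meet $a$ come first, and all but the last of them lie within $a$. Thus all copies of the term $c_0=a$ are at the beginning. Since these members use disjoint portions of $a$, one copy serves for all of them. Keep exactly one, inserting it if there is none, and treat $b$ in the same way.

The result has the form $azb$ and belongs to $W_r$ by $(*)$. The product $z$ has at most $18N^3h^2A'3^h=A^j3^h$ blocks. □

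### 4.2. The Semiring and the Lower Bound

**Theorem 3.** *Let $N\ge1$ and $k\ge3(18N^3)^N$, and put*
$$L=\frac{k^N}{(162\,N^3\log_2^2k)^{N^2}}.$$
*There are an idempotent $k$-closed semiring and a graph $G$ over it, with $N$ vertices, $N^2$ edges and a source $s$, such that $\lambda(G)\ge L$. On this graph the algorithm makes at least $L$ extractions under every queue discipline.*

*Proof.* Let $h\ge1$ be the largest integer with $(18N^3h^2)^N3^h\le k$, and put $W=W_{Nh-1}$. Let $G$ be the complete directed graph on $Q$, with loops. The *trace* of a path is the word formed by the origins of its edges. By Lemma 7, there is a cycle $\pi_0$ whose trace is in $W$. Let $s$ be its origin, and let $I\subseteq E^*$ be the set of paths from $s$ to $s$, including the empty one, whose trace is not in $W$.

We use a syntactic congruence of the kind introduced by Polák [8]. For finite sets $X,Y\subseteq E^*$, write $X\equiv Y$ if
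$$\alpha X\beta\subseteq I\iff\alpha Y\beta\subseteq I\qquad\text{for all }\alpha,\beta\in E^*.$$
This equivalence is compatible with union and concatenation, so the quotient $\mathbb K$ is an idempotent semiring. Give each edge $e$ the class of $\{e\}$ as its weight.

To prove that $\mathbb K$ is $k$-closed, suppose that $\alpha X^{\le k}\beta\subseteq I$. We must show that $\alpha X^{k+1}\beta\subseteq I$. Let $v$ be the end of $\alpha$, with $v=s$ if $\alpha$ is empty. For each $\xi\in X$, both $\alpha\beta$ and $\alpha\xi\beta$ are paths from $s$ to $s$. Hence $\xi$ is empty or is a cycle at $v$. Every $\pi=\alpha\xi_1\cdots\xi_{k+1}\beta$ with $\xi_i\in X$ is therefore a path from $s$ to $s$.

Suppose that the trace of $\pi$ is in $W$. Apply Lemma 8 with $j=N$ and $d=0$, taking as blocks the traces of the nonempty $\xi_i$. It gives a path of $\alpha X^{\le k}\beta$ whose trace is in $W$, a contradiction. So $\pi\in I$, and $\mathbb K$ is $k$-closed.

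By Theorem 2 the depth is finite. By Lemma 2, $\delta(s,s)$ is the class of a finite set containing $\pi_0$, so it is not the class of a subset of $I$. All paths from $s$ to $s$ with fewer than $3^{Nh-1}$ edges belong to $I$. Hence $\lambda(G)\ge3^{Nh-1}$. Moreover, after $t$ extractions, every generated path has at most $t$ edges. By Lemma 3 and Theorem 1, every run makes at least $3^{Nh-1}$ extractions.

Finally, $h+1\le\log_2k$, and the maximality of $h$ gives $3^{h+1}>k/(18N^3\log_2^2k)^N$. Since $3^{N+1}\le9^{N^2}$, we get $3^{Nh-1}=(3^{h+1})^N/3^{N+1}\ge L$. □

**Corollary 2.** *For fixed $N$ and $k\to\infty$, the largest depth and the largest number of FIFO passes for $N$-vertex graphs over $k$-closed semirings lie between $k^{N-o(1)}$ and $O(k^N)$. Neither is bounded by a polynomial in $k$ and $N$.*

*Proof.* Apply Theorems 2 and 3, noting that a pass makes at most $N$ extractions. □

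## 5. Commutative Semirings

### 5.1. Idempotent Semirings

Like [4, 6], we decompose a path into a shorter path and simple cycles. The exact bound comes from minimizing the length of that shorter path over all counterexamples.

**Theorem 4.** *If $\mathbb K$ is commutative, idempotent and $k$-closed, then $\lambda(G)\le(k+1)N-1$, and the algorithm with a FIFO queue makes at most $(k+1)N$ passes. Both bounds are attained for every $k\ge0$ and $N\ge1$.*

*Proof.* Write $x\preceq y$ if $y$ absorbs $x$. This is a partial order compatible with both operations, and $\oplus$ is its least upper bound. Fix a path $\pi$ from $p$ to $q$ and restrict the graph to its edges. Let $\sigma$ be the total weight of the paths from $p$ to $q$ that visit no vertex more than $k+1$ times. These have at most $(k+1)N-1$ edges, so it suffices to prove $w[\pi]\preceq\sigma$.

A *configuration* $(\alpha;c_1,\dots,c_m)$ consists of a path $\alpha$ from $p$ to $q$ and simple cycles $c_i$, not necessarily distinct, each sharing a vertex with $\alpha$. Its weight is $w[\alpha]\otimes\bigotimes_iw[c_i]$. Call it *bad* if $\sigma$ does not absorb this weight. If $w[\pi]\not\preceq\sigma$, then $\pi$ alone is a bad configuration. Choose a bad configuration with $|\alpha|$ least and, subject to this, with $m$ least.

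First, $m\le k$. Indeed, for $z=\bigoplus_iw[c_i]$ we have $\bigotimes_iw[c_i]\preceq z^m\preceq z^{(k)}$. So some term in the expansion of $w[\alpha]\otimes z^{(k)}$ is not absorbed by $\sigma$. That term is the weight of a bad configuration with the same $\alpha$ and at most $k$ cycles.

Rotate each $c_i$ and splice it into $\alpha$. By commutativity, the resulting path $\pi'$ has the weight of the configuration. We claim that it visits each vertex $u$ at most $k+1$ times. This is clear if $u$ is not on $\alpha$.

Suppose that $\alpha$ visits $u$ exactly $t\ge1$ times. In each of its $t-1$ first-return cycles at $u$, choose a factor $g_l$ that is a simple cycle. Let $\alpha_l$ be $\alpha$ with $g_l$ deleted. It still contains $u$ and the origin of $g_l$. By the minimality of $|\alpha|$, the tuple $(\alpha_l;g_l,c_1,\dots,c_m)$ is not a configuration. Hence some $c_{i(l)}$ has no vertex on $\alpha_l$, and in particular avoids $u$.

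For $l\ne l'$, every vertex of $\alpha$ lies on $\alpha_l$ or on $\alpha_{l'}$, because $g_l$ and $g_{l'}$ do not overlap. Every $c_i$ meets $\alpha$, so $i(l)\ne i(l')$. Thus at most $k-(t-1)$ of the cycles contain $u$, and $\pi'$ visits $u$ at most $k+1$ times. This proves the claim. It follows that $w[\pi']\preceq\sigma$, a contradiction. The bound on passes follows from Theorem 1.

For tightness we use a directed cycle on $N$ vertices, with edges of length $1$, over the semiring $\mathcal T'_{k+1}$ of the $k+1$ smallest distinct distances. This semiring is commutative, idempotent and $k$-closed [7, Proposition 3]. The last of the $k+1$ distances from $s$ to its predecessor comes from a path with $(k+1)N-1$ edges. Each pass scans one vertex, so this distance is found in pass $(k+1)N-1$, and one more pass follows. □

The same example shows that the bounds $B(0,N)$ and $B(1,N)$ in Theorem 2 are optimal.

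### 5.2. Non-Idempotent Semirings

The bound $(k+1)N-1$ also holds for the non-idempotent semiring of the $k+1$ smallest distances [1]. It does not hold for all commutative $k$-closed semirings.

**Proposition 2.** *For every $k\ge8$, there is a graph with $N=2$ vertices over a commutative $k$-closed semiring with $\lambda(G)\ge2k+2$.*

*Proof.* Define three sets of monomials of $\mathbb N[x,y,z]$:
$$Z=\{x^iz^l: i\ge0,\ l\ge1\},\qquad Y=\{xyz^l:0\le l\le4\},$$
$$F=\{xy^jz^l:j\ge k,\ l\ge1\}\cup\{xy^{k-1}z^l:l\ge3\}.$$
A polynomial is *admissible* if its coefficients vanish on $Z\cup F$ and are at most $2$ on $Y$. Write $f\equiv g$ if, for all polynomials $a$ and $b$, $af+b$ is admissible exactly when $ag+b$ is. This is a congruence. Let $\mathbb K$ be the quotient.

To prove that $\mathbb K$ is $k$-closed, it suffices to show the following: if $\mu_0$ is a monomial with $\mu_0f^{(k)}$ admissible, and $\mu_1,\dots,\mu_{k+1}$ are monomials of $f$, then $\mu=\mu_0\mu_1\cdots\mu_{k+1}$ is not in $Z\cup Y\cup F$.

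If $\mu\in Z$, then $\mu_0$ or some $\mu_0\mu_i$ is in $Z$, which is impossible. If $\mu\in Y$, its degree is at most $6$, so all but at most six of $\mu_1,\dots,\mu_{k+1}$ equal $1$. Then $\mu$ occurs in each of $\mu_0f^6$, $\mu_0f^7$ and $\mu_0f^8$, which is also impossible.

Suppose $\mu\in F$. Put $\nu=\mu_0$ if $x$ divides $\mu_0$. Otherwise renumber so that $x$ divides $\mu_1$, and put $\nu=\mu_0\mu_1$. Let $M$ be the set of remaining factors, none of which contains $x$. The product of $\nu$ with at most $k-1$ elements of $M$, repetitions allowed, occurs in $\mu_0f^{(k)}$ and so lies outside $Z\cup F$. If $\nu=\mu_0$, the same holds for $k$ elements. Each of the following cases gives a contradiction.

1. No element of $M$ contains $y$. Then either $\nu=\mu\in F$, or some $c\in M$ contains $z$ and $\nu c^{k-1}\in F$.
2. Some $c\in M$ contains both $y$ and $z$. Then $\nu c^{k-1}\in F$.
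3. Some $c\in M$ contains $y$, and no element contains $z$. Then $\nu$ contains $z$, and it contains $y$ because $\nu\notin Z$. Again $\nu c^{k-1}\in F$.
4. The set $M$ contains a positive power $c$ of $y$ and a positive power $c'$ of $z$. Since $\mu_0c'\notin Z$, the monomial $\mu_0$ contains $y$. If $\nu=\mu_0$, then $\nu c'c^{k-1}\in F$. Otherwise, $\nu c'c^{k-2}\notin F$ forces $\deg_y\nu=1$ and $\deg_z(\nu c')\le2$. Then $\mu_0\mu_1c'^2\in Y$, and its coefficient in $\mu_0f^3$ is at least $3$.

Thus $\mathbb K$ is $k$-closed. Take vertices $s$ and $t$, loops of weight $x$ at $s$ and $z$ at $t$, an edge of weight $y$ from $s$ to $t$, and an edge of weight $1$ back. A path from $s$ to $s$ with monomial $x^iy^jz^l$ has $i+2j+l$ edges. No such path has its monomial in $Z$, and each monomial of $Y$ comes from exactly two paths. A monomial of $F$ requires at least $2k+2$ edges, and $xy^kz$ is obtained with exactly that many.

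The sum over paths from $s$ to $s$ of length at most $2k+1$ is therefore admissible, while the sum up to length $2k+2$ is not. The two sums differ in $\mathbb K$, and Lemma 2 gives $\lambda(G)\ge2k+2$. □

## 6. Conclusion

For each fixed $k$, Mohri's algorithm with a FIFO queue uses polynomially many semiring operations over every $k$-closed semiring. Commutativity governs the dependence on $k$: for fixed $N$, the worst case is linear in $k$ with commutativity [4] and $k^{N-o(1)}$ without it. This lower bound concerns the generic algorithm and the stabilization of path sums. It does not apply to elimination methods such as Floyd–Warshall.

We have not shown that the exponent $\gamma_k$ is optimal for $k\ge2$. In particular, our results leave open whether the depth over $k$-closed semirings is $N^{1+o(1)}$ for every fixed $k$.
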